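# Reweighting and Empirical Bernstein Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The counterfactual confidence intervals of Bottou et al. rest on two empirical Bernstein bounds of Maurer and Pontil. This note proves the intervals and both bounds from first principles, with smaller constants. The proof reweights the sample and never compares the sample variance with the true variance.

## 1 Introduction

A change to a learning system is often judged from logs recorded before the change was conceived. Such a judgment needs error bars, and these must be computed from the same logs.

The central result of Bottou et al. (2012, sections 4.4 and 6.2) supplies them. It is a confidence interval for clipped importance sampling, valid for one intervention or uniformly over a family of interventions. Its difficulty lies in the two theorems displayed in their appendices, the empirical Bernstein bound and its uniform version, both quoted from Maurer and Pontil (2009). A complete proof of the interval must therefore prove these two theorems as well.

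The established proof bounds the error using the true variance, then works to replace the true variance by the sample variance. This detour can be avoided. *A suitable reweighting ratio obeys Markov's inequality even when its parameter is chosen after seeing the data, and the sample variance appears as the second order term of its logarithm.* The first fact is known from the work of Ming et al. (2026) on symmetric polynomials and demi-supermartingales. We prove it by a direct change of measure.

On the theoretical side, this note offers (*i*) a *proof of the empirical Bernstein bound that invokes no other concentration inequality*, and (*ii*) a *proof of the uniform bound that needs one tail estimate per element of a cover*. On the practical side, it offers (*iii*) *narrower intervals from the same statistics*: the constant $7/3$ becomes $1$, and the uniform constants $18$ and $15$ become $8$ and $6$.

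Section 2 states the result and reduces it to three one-sided inequalities. Section 3 proves them for one intervention, and section 4 for a family. The appendices match our statements with the published ones.

## 2 Counterfactual Estimation

This section recalls the setting of Bottou et al. and isolates the probabilistic part of their result.

### 2.1 Clipped Weights

We observe independent samples $\omega_1,\dots,\omega_n$ with density $\mathrm P$. We want the expectation $Y^\theta$ of a quantity $\ell(\omega)\in[0,M]$ under a counterfactual density $\mathrm P^\theta$. Given $R>0$, the clipped weight $\bar w_\theta$ equals $\mathrm P^\theta/\mathrm P$ where $\mathrm P^\theta<R\,\mathrm P$, and zero elsewhere. We only use the properties

$$0\le \bar w_\theta\le R,\qquad \bar w_\theta\,\mathrm P\le \mathrm P^\theta ,$$

so everything below also applies to the capped weight $\min\{\mathrm P^\theta/\mathrm P,R\}$.

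Let $\bar Y^\theta$ and $\bar W^\theta$ be the expectations of $\ell\bar w_\theta$ and $\bar w_\theta$ under $\mathrm P$. Let $\widehat Y^\theta$ and $\widehat W^\theta$ be their sample means, and let $\widehat V^\theta$ and $\widehat V_w^\theta$ be their unbiased sample variances. The function $\mathrm P^\theta-\bar w_\theta\mathrm P$ is nonnegative and has integral $1-\bar W^\theta$. Integrating $\ell$ against it gives the bias bound of Bottou et al.,

$$0\;\le\; Y^\theta-\bar Y^\theta\;\le\; M\,(1-\bar W^\theta). \tag{1}$$

### 2.2 Inner and Outer Intervals

Suppose that

$$\bar Y^\theta-\widehat Y^\theta\le\epsilon_R,\qquad \widehat Y^\theta-\bar Y^\theta\le\epsilon_R,\qquad \widehat W^\theta-\bar W^\theta\le\xi_R. \tag{2}$$

The first two inequalities form the *outer* interval. The third, inserted in (1), gives the *inner* interval. Together they yield

$$\widehat Y^\theta-\epsilon_R\;\le\; Y^\theta\;\le\;\widehat Y^\theta+M\,(1-\widehat W^\theta+\xi_R)+\epsilon_R . \tag{3}$$

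To make (3) uniform in $\theta$, we need to measure the size of a family $\mathcal F$ of real functions. The *growth function* $\mathcal N(k,\varepsilon,\mathcal F)$ is the least $N$ with the following property: for any points $z_1,\dots,z_k$, the vectors $(f(z_1),\dots,f(z_k))$, $f\in\mathcal F$, can be covered by $N$ closed sup-norm balls of radius $\varepsilon$. As usual, suprema over a family are assumed measurable. This is automatic for countable families.

**Theorem 1 (Counterfactual confidence intervals).** *Let $n\ge2$ and $t>0$.*

*(a) For each fixed $\theta$, inequalities (2) and (3) hold with probability at least $1-3e^{-t}$, where*

$$\epsilon_R=\sqrt{\frac{2\widehat V^\theta t}{n}}+\frac{MR\,t}{n},\qquad \xi_R=\sqrt{\frac{2\widehat V^\theta_w t}{n}}+\frac{R\,t}{n}.$$

*(b) Suppose that both families $\{\ell\bar w_\theta/(MR)\}_\theta$ and $\{\bar w_\theta/R\}_\theta$ satisfy $\mathcal N(2n,1/n,\cdot)\le N$. With probability at least $1-10Ne^{-t}$, inequalities (2) and (3) hold for all $\theta$ simultaneously, where*

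$$\epsilon_R=\sqrt{\frac{8\widehat V^\theta t}{n}}+\frac{6MR\,t}{n},\qquad \xi_R=\sqrt{\frac{8\widehat V^\theta_w t}{n}}+\frac{6R\,t}{n}.$$

## 3 Reweighting

This section proves the empirical Bernstein bound and theorem 1(a). Let $X_1,\dots,X_n$ be independent variables in $[0,1]$, with means $\mu_i$ and joint law $\mathrm Q$. We allow their distributions to differ because section 4 needs this. Fix $t>0$ and write

$$\mu=\frac1n\sum_i\mu_i,\qquad m=\frac1n\sum_i X_i,\qquad s^2=\frac1n\sum_i (X_i-m)^2 .$$

### 3.1 Tilting the Sample

For $c>1$, consider the reweighting ratio

$$\rho_c(x)\;=\;\prod_{i=1}^n\frac{c-x_i}{c-\mu_i}\;=\;\prod_{i=1}^n\Big(1+\frac{\mu_i-x_i}{c-\mu_i}\Big).$$

Each factor is positive and has mean one. Hence $\mathrm Q_c=\rho_c\mathrm Q$ is again a product distribution.

Lowering $c$ moves this distribution towards small values. To be precise, call a measurable set $A\subset[0,1]^n$ a *lower set* if its indicator is nonincreasing in each coordinate. Then

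$$\mathrm Q_c(A)\;\ge\;\mathrm Q_{c'}(A)\qquad\text{for every lower set $A$ and all } 1<c\le c'. \tag{4}$$

Indeed, under the $i$-th marginal of $\mathrm Q_c$, a nonincreasing function $g$ on $[0,1]$ has mean

$$\mathbb E\,g(X_i)+\frac{\mathbb E\big[(\mu_i-X_i)\,(g(X_i)-g(\mu_i))\big]}{c-\mu_i}.$$

The product in brackets is nonnegative, so this mean can only grow when $c$ decreases. Inequality (4) follows by replacing the marginals one at a time, taking for $g(y)$ the probability of the section of $A$ at $x_i=y$.

### 3.2 Choosing the Tilt in Hindsight

For a fixed $c$, Markov's inequality gives $\mathrm Q\{\rho_c>e^t\}\le e^{-t}$. We now show that the same bound holds for all $c$ at once.

Take $c_0>c_1>\dots>c_K>1$, and set

$$A_0=\emptyset,\qquad A_k=A_{k-1}\cup\{\rho_{c_k}>e^t\}.$$

These are lower sets, because $\rho_c$ decreases in each coordinate. Using (4) on $A_{k-1}$, and $\rho_{c_k}>e^t$ on the rest of $A_k$, we get

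$$\mathrm Q_{c_k}(A_k)\;\ge\;\mathrm Q_{c_{k-1}}(A_{k-1})+e^t\,\mathrm Q(A_k\setminus A_{k-1}).$$

Summing over $k$ gives $1\ge \mathrm Q_{c_K}(A_K)\ge e^t\,\mathrm Q(A_K)$. Now let the finite set $\{c_1,\dots,c_K\}$ increase to the set of rationals greater than one. Since $\rho_c$ is continuous in $c$,

$$\mathbb P\big\{\,\forall c>1,\ \ \log\rho_c(X)\le t\,\big\}\;\ge\;1-e^{-t}. \tag{5}$$

### 3.3 Confidence Intervals

It remains to expand the logarithm. For $h>1$ and $|u|\le1$,

$$-\log\Big(1-\frac uh\Big)-\frac uh\;=\;\int_0^u\frac{v\,\mathrm dv}{h\,(h-v)}\;\in\;\Big[\,0,\ \frac{u^2}{2h(h-1)}\,\Big]. \tag{6}$$

On the event in (5), we may let $c$ depend on the data. Take $c=m+h$. Apply the upper bound of (6) to $u=X_i-m$ and its lower bound to $u=\mu_i-m$. Since the $X_i-m$ sum to zero,

$$\frac tn\;\ge\;\frac1n\sum_i\Big[\log\Big(1-\frac{X_i-m}{h}\Big)-\log\Big(1-\frac{\mu_i-m}{h}\Big)\Big]\;\ge\;\frac{\mu-m}{h}-\frac{s^2}{2h(h-1)} .$$

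Therefore, for every $h>1$,

$$\mu-m\;\le\;\frac tn+(h-1)\,\frac tn+\frac{s^2}{2(h-1)} .$$

The infimum of the right side is $t/n+\sqrt{2s^2t/n}$. After an affine change of scale, we have proved the following.

**Theorem 2 (Empirical Bernstein bound).** *Let $X_1,\dots,X_n$ be independent with values in $[a,b]$, and let $t>0$. With probability at least $1-e^{-t}$,*

$$\mu-m\;\le\;\sqrt{\frac{2s^2t}{n}}+(b-a)\,\frac tn .$$

Apply this theorem to $\ell\bar w_\theta$, to $-\ell\bar w_\theta$, and to $-\bar w_\theta$. Since $s^2$ never exceeds the unbiased sample variance, each inequality in (2) fails with probability at most $e^{-t}$. This proves theorem 1(a). ∎

### 3.4 Related Work

Maurer and Pontil (2009) combine Bennett's inequality with a lower tail bound for the sample variance. That tail bound needs a concentration theorem for self-bounding functions, obtained by the entropy method (Maurer, 2006), and a fourth degree moment inequality to verify its hypothesis. None of these ingredients appears above. The earlier bound of Audibert et al. (2007) also passes through the true variance and has a larger constant.

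Inequality (5) is not new. For equal means it is the bounded case of a conjecture of Wang and Zhao (2003) and Gaffke (2005). Ming et al. (2026), the closest earlier work, proved the conjecture and also treated unequal means. They show that normalized elementary symmetric polynomials form a demi-supermartingale, prove a maximal inequality for such processes, and dominate the product by the largest of these polynomials. Their result is stronger than (5) and allows some dependence.

Section 3.2 shares with their proof the use of monotonicity and the decomposition at the first crossing. Because it compares product distributions directly, it needs neither the polynomials nor the process. The comparison (4) is an instance of the classical stochastic ordering of families with monotone likelihood ratio (Lehmann, 1955). The conjecture also follows from the theorem of Vlassis and Thomas (2026) on Gaffke's test, and from the leave-one-out duality of Zhu and Duchi (2026).

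Quadratic bounds on a logarithm, such as (6), are a standard source of empirical variance terms (Fan et al., 2015; Waudby-Smith and Ramdas, 2024). Choosing the parameter sequentially gives short proofs of related inequalities, in which a sequential proxy replaces the sample variance. Orabona and Jun (2024) choose it in hindsight, as we do, but obtain bounds valid at all times and pay an additional term of order $\log n$ in $t$. Neither route directly gives the inequality used by Bottou et al.

## 4 Learning

A learning algorithm selects $\theta$ after seeing the sample, so it needs a uniform bound. This section derives one from theorem 2.

Let $Z_1,\dots,Z_n$ be i.i.d. with $n\ge2$. Let $\mathcal F$ be a family of functions with values in $[0,1]$ such that $\mathcal N(2n,1/n,\mathcal F)\le N$. Write $m_f$ and $s_f$ for the statistics $m$ and $s$ of $f(Z_1),\dots,f(Z_n)$, and define

$$B_f(u)\;=\;\frac2n+\Big(s_f+\frac1n\Big)\sqrt{\frac{8u}{n}}+\frac{2u}{n},\qquad u\ge0 .$$

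This function is continuous, increasing and concave.

### 4.1 Swapping Two Samples

Draw an independent copy $Z'_1,\dots,Z'_n$ of the sample, with sample means $m'_f$. Let $T$ be the smallest $u\ge0$ such that

$$\forall f\in\mathcal F,\qquad m'_f-m_f\le B_f(u). \tag{7}$$

It exists and is at most $n/2$. We claim that

$$\mathbb P\{T>u\}\le Ne^{-u}\qquad\text{for all }u>0. \tag{8}$$

For each $i$, toss a fair coin to decide whether $Z_i$ and $Z'_i$ trade places. This preserves the joint law. It therefore suffices to prove (8) when the $2n$ points are fixed and only the coins are random.

Cover the values of $\mathcal F$ on these points by at most $N$ balls of radius $1/n$. Truncating their coordinates, we may take the centers in $[0,1]^{2n}$. For a center $v$, the coins send $n$ coordinates to each sample, which defines $m_v$, $s_v$ and $m'_v$. The coordinates sent to the first sample are independent. Their means average to the mean of all $2n$ coordinates, namely $(m_v+m'_v)/2$. By theorem 2 and the union bound, with probability at least $1-Ne^{-u}$, every center satisfies

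$$\frac{m'_v-m_v}{2}\;\le\; s_v\sqrt{\frac{2u}{n}}+\frac un .$$

Replacing $v$ by a function $f$ in its ball changes each of $m$, $m'$ and $s$ by at most $1/n$. For $s$, this holds because it is a seminorm bounded by the sup norm. Hence (7) holds on this event, which proves (8).

### 4.2 Averaging Out the Second Sample

Let $\bar T=\mathbb E[\,T\mid Z_1,\dots,Z_n]$. The function $B_f$ depends only on the first sample. Average the inequality $m'_f-m_f\le B_f(T)$ over the second sample. By concavity,

$$\forall f\in\mathcal F,\qquad \mathbb E f(Z_1)-m_f\;\le\; B_f(\bar T).$$

For $t\ge1$, Markov's inequality, Jensen's inequality and (8) give

$$\mathbb P\{\bar T>t\}\;\le\;\mathbb E(\bar T-t+1)_+\;\le\;\mathbb E(T-t+1)_+\;=\;\int_{t-1}^\infty\mathbb P\{T>u\}\,\mathrm du\;\le\;Ne^{1-t}.$$

### 4.3 Uniform Confidence Intervals

For $t\ge1$ and $n\ge2$, we have $2+\sqrt{8t/n}+2t\le6t$, and so $B_f(t)\le s_f\sqrt{8t/n}+6t/n$. After a change of scale, we have proved the following statement, which is vacuous for $t<1$.

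**Theorem 3 (Uniform empirical Bernstein bound).** *Let $Z_1,\dots,Z_n$ be i.i.d., $n\ge2$, and $t>0$. Let $\mathcal F$ be a family of functions with values in $[a,b]$ such that $\mathcal N(2n,(b-a)/n,\mathcal F)\le N$. With probability at least $1-Ne^{1-t}$,*

$$\forall f\in\mathcal F,\qquad \mathbb E f(Z_1)-m_f\;\le\;\sqrt{\frac{8s_f^2\,t}{n}}+(b-a)\,\frac{6t}{n}.$$

Apply this theorem to the families $\{\ell\bar w_\theta\}$, $\{-\ell\bar w_\theta\}$ and $\{-\bar w_\theta\}$. Then (2) holds for all $\theta$, except with probability at most $3eNe^{-t}\le10Ne^{-t}$. This proves theorem 1(b). ∎

### 4.4 Discussion

The second sample goes back to Vapnik and Chervonenkis (1971). Applying a bound for nonidentical variables to the swapped sample is an idea of Maurer and Pontil (2009, lemma 14). The averaging in section 4.2 is the symmetrization device of Panchenko (2003). Portier (2026) makes a related use of Jensen's inequality for relative deviations.

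The saving comes from combining these ideas. Maurer and Pontil introduce the second sample through its own empirical Bernstein interval, and must then compare the variances of the two samples. This takes two auxiliary functionals, both tails of the sample variance, and five tail estimates per center. Here the second sample enters only through its mean, and one tail estimate suffices.

## 5 Conclusion

The counterfactual confidence intervals follow from one monotone reweighting of the sample. A telescoping sum lets its parameter depend on the data, and a second order expansion produces the sample variance. The same inequality, applied to coin tosses, gives the uniform intervals needed for learning.

## Appendices

### A Recovering the Published Statements

Let $\delta\in(0,1)$, and let $V_n=\frac n{n-1}s^2\ge s^2$ be the unbiased sample variance.

**One intervention.** Theorem 2 with $t=\log(2/\delta)$ implies that, with probability at least $1-\delta/2$,

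$$\mu-m\;\le\;\sqrt{\frac{2V_n\log(2/\delta)}{n}}+(b-a)\,\frac{7\log(2/\delta)}{3(n-1)} .$$

This contains the theorem in appendix B of Bottou et al., and theorems 4 and 11 of Maurer and Pontil.

With the same $t$, the widths in theorem 1(a) are smaller than those of that appendix. The outer, inner and combined intervals fail with probability at most $\delta$, $\delta/2$ and $3\delta/2$. The published values there are $2\delta$, $\delta$ and $3\delta$.

**A family of interventions.** Put $\mathcal M(n)=10N$. Theorem 3 with $t=\log(\mathcal M(n)/\delta)$ implies that, with probability at least $1-\delta$,

$$\forall f\in\mathcal F,\qquad \mathbb Ef(Z_1)-m_f\;\le\;\sqrt{\frac{18\,V_n(f)\log(\mathcal M(n)/\delta)}{n}}+(b-a)\,\frac{15\log(\mathcal M(n)/\delta)}{n-1}.$$

This is theorem 6 of Maurer and Pontil, quoted in appendix E of Bottou et al., with the condition $n\ge16$ relaxed to $n\ge2$. Both papers require the centers of a cover to come from $\mathcal F$, which can only increase the growth function.

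In theorem 1(b), the same $t$ gives the level $1-\delta$ of their appendix E. The choice $t=\log(1/\delta)$ gives the level $1-\mathcal M(n)\delta$ of their section 6.2.

### B The Covering Radius

Maurer and Pontil use the range $[0,1]$ and the radius $1/n$. For the range $[a,b]$, this radius rescales to $(b-a)/n$, as in theorem 3. Bottou et al. print the radius $1/n$ for every range.

When $b-a\ge1$, the printed statement follows from ours, since a smaller radius needs at least as many balls. Likewise, when $R\ge1$ and $MR\ge1$, their growth function is an admissible $N$ in theorem 1(b).

For small ranges the rescaling cannot be omitted. Let $Z_1$ be uniform on $[0,1]$ and let $[a,b]=[0,1/n]$. Let $\mathcal F$ consist of the functions $\frac1n\mathbf 1_{[0,1]\setminus U}$, where $U$ is a finite union of rational intervals of total length at most $1/2$. One ball of radius $1/n$ covers this family. For every sample, some $f$ vanishes at all sample points and has expectation at least $1/(2n)$. For large $n$, this exceeds the printed bound $15\log(10/\delta)/(n(n-1))$.
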